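# A Short Proof of the Stability Bounds of Graph Convolutional Neural Networks Under Graph Perturbations

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhang and Zhao bounded the sensitivity of a graph convolutional neural network (GCNN) to relative graph perturbations by treating each layer as one multiple-input-multiple-output (MIMO) filter. Their proof expands a noncommutative matrix polynomial and estimates the interaction between every pair of graph frequencies. In this paper, we give a shorter proof in which no such interaction appears. Under their assumptions, the perturbed shift operator is a scalar multiple of the original one up to a second-order error. The first-order change of a filter is therefore another filter on the original graph, and Parseval's identity bounds it. The argument gives the same leading constant under weaker conditions on the filters, with an explicit remainder that depends on the graph only through the norm of its shift operator.**

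***Index Terms*—Graph convolutional neural networks, MIMO graph filters, integral Lipschitz filters, dilation, stability.**

## I. Introduction

A graph convolutional neural network (GCNN) alternates banks of graph convolutional filters (GCFs) with pointwise nonlinearities. Since the underlying graph is seldom known exactly, it matters how far the output can move when the graph changes.

Gama, Bruna, and Ribeiro [1] proved that GCNNs with integral Lipschitz filters are stable to relative perturbations. Under a structural constraint on the error matrix, their first-order bound does not depend on the number of nodes [1, Theorems 3 and 4]. Their analysis remains in use, for example for generative models of graph signals [2]. Zhang and Zhao [3] kept the structural constraint and replaced the single-input-single-output (SISO) analysis by a multiple-input-multiple-output (MIMO) one. The resulting bound [3, Theorem 6] has no explicit dependence on the layer widths, and it is the subject of this paper.

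The proof in [3], modeled on the SISO proof, is the only one we know of for this bound. It expands each power of the perturbed shift operator, inserts the eigendecomposition of the error matrix, and splits the result into three sums. Most of the work goes into two of them, which are estimated row by row through divided differences of the frequency response [3, (20)–(26)]. Their contribution is then absorbed into the second-order remainder.

We avoid this work by using the structural constraint *before* expanding. For a perturbation of size $\epsilon$, the constraint gives a scalar $t$ with $|t|\le 2\epsilon$ such that

$$\hat{\mathbf S}=(1+t)\mathbf S+\mathcal O(\epsilon^2),\qquad\text{and hence}\qquad \hat{\mathbf S}^k-\mathbf S^k=tk\,\mathbf S^k+\mathcal O(\epsilon^2).$$

To first order, a filter with frequency response $\mathbf H(\lambda)$ therefore changes by the filter with response $t\lambda\mathbf H'(\lambda)$. If $C$ is the integral Lipschitz constant, this response has norm at most $2C\epsilon$, which is the required bound.

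The ingredients are known. The exact dilation $\hat{\mathbf S}=(1+\epsilon)\mathbf S$ is a motivating example in [4], and the lecture notes [5] treat it by the binomial expansion for SISO filters. The MIMO frequency response and its Parseval estimate come from [3], and the passage from filters to networks follows [1], [3]. The telescoping estimate for matrix powers is standard and is used for graph filters in [6], [7]. What we add is the reduction of every perturbation allowed in [3, Theorem 6] to a dilation, together with the explicit remainder.

The proofs are given in Sections VI and VII. They rely on no result from the references.

## II. Preliminaries on GCNN

An undirected graph on $N$ nodes is described by a symmetric shift operator $\mathbf S=\mathbf V\mathbf\Lambda\mathbf V^{\mathsf T}$, where $\mathbf V$ is orthogonal and $\mathbf\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$. Coefficients $\mathbf H_0,\dots,\mathbf H_K\in\mathbb R^{G\times F}$ determine a MIMO GCF, acting on signals $\mathbf X\in\mathbb R^{N\times G}$, and its frequency response:

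$$\mathcal H(\mathbf X)=\sum_{k=0}^K\mathbf S^k\mathbf X\mathbf H_k,\qquad \mathbf H(\lambda)=\sum_{k=0}^K\lambda^k\mathbf H_k^{\mathsf T}. \tag{1}$$

A GCNN with filters $\mathcal H_1,\dots,\mathcal H_L$ of compatible sizes computes

$$\mathbf X_\ell=\sigma\big(\mathcal H_\ell(\mathbf X_{\ell-1})\big),\qquad \mathbf\Phi(\mathbf S,\mathbf X_0)=\mathbf X_L, \tag{2}$$

where $\sigma:\mathbb R\to\mathbb R$ acts entrywise. A hat, as in $\hat{\mathcal H}$ or $\hat{\mathbf X}_\ell$, marks the same object computed on a perturbed graph $\hat{\mathbf S}$, with the same coefficients and the same input $\mathbf X_0$.

We write $\|\cdot\|_2$ for the Euclidean and spectral norms and $\|\cdot\|_{\mathsf F}$ for the Frobenius norm. For linear maps on signals, $\|\cdot\|_{\mathrm{op}}$ is the operator norm induced by $\|\cdot\|_{\mathsf F}$.

## III. A Simplified Stability Analysis of GCNN

### A. Fundamentals

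The relative perturbation model of [1], [3] is $\mathbf P^{\mathsf T}\hat{\mathbf S}\mathbf P=\mathbf S+\mathbf E\mathbf S+\mathbf S\mathbf E$, with $\mathbf E$ symmetric and $\mathbf P$ a permutation matrix. Since $\sigma$ commutes with row permutations, (1) and (2) give $\mathbf P^{\mathsf T}\mathbf\Phi(\hat{\mathbf S},\mathbf P\mathbf X_0)=\mathbf\Phi(\mathbf P^{\mathsf T}\hat{\mathbf S}\mathbf P,\mathbf X_0)$. As in [3], we therefore relabel the nodes and take

$$\hat{\mathbf S}=\mathbf S+\mathbf E\mathbf S+\mathbf S\mathbf E. \tag{3}$$

Let $\pi_1,\dots,\pi_N$ be the eigenvalues of $\mathbf E$, with $\pi_N$ of largest modulus. The assumptions are those of [3], with the denominator cleared in the second.

**Assumption 1.** $\|\mathbf E\|_2\le\epsilon$.

**Assumption 2.** $|\pi_i-\pi_N|\le\epsilon|\pi_N|$ *for every* $i$.

### B. Stability Analysis

Fix an interval $\mathcal I$ of positive length that contains the eigenvalues of $\mathbf S$.

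**Definition 1** (Bounded and Integral Lipschitz Filter)**.** A MIMO GCF is bounded by $B>0$ and integral Lipschitz with constant $C>0$ on $\mathcal I$ if, for all $\lambda,\mu\in\mathcal I$,

$$\|\mathbf H(\lambda)\|_2\le B,\qquad \frac{|\lambda+\mu|}{2}\,\|\mathbf H(\lambda)-\mathbf H(\mu)\|_2\le C|\lambda-\mu|.$$

In [3] these conditions are written for all frequencies. We allow $\mathcal I=\mathbb R$, but also smaller intervals, because a polynomial bounded on $\mathbb R$ is constant. Setting $\lambda=\lambda_i$, dividing the second condition by $|\lambda_i-\mu|$, and letting $\mu\to\lambda_i$ within $\mathcal I$, we obtain

$$\max_i\|\mathbf H(\lambda_i)\|_2\le B, \tag{4}$$

$$\max_i\|\lambda_i\mathbf H'(\lambda_i)\|_2\le C. \tag{5}$$

Only these weaker conditions will be used. The first result contains [3, Theorem 4].

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let the filter* $\mathcal H$ *satisfy* (5)*. Then*

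$$\|\hat{\mathcal H}-\mathcal H\|_{\mathrm{op}}\le 2C\epsilon+M\epsilon^2, \tag{6}$$

*where* $M=2\sum_{k=1}^K k^2\rho^k\|\mathbf H_k\|_2$ *and* $\rho=(1+2\epsilon)\|\mathbf S\|_2$.

For $\epsilon\le1$ we have $\rho\le3\|\mathbf S\|_2$, so the last term of (6) is $\mathcal O(\epsilon^2)$ uniformly in $\mathbf E$. The second result is the main theorem of [3], in a form valid for every $\epsilon$.

**Theorem 3.** *Let Assumptions 1 and 2 hold. Suppose that* $|\sigma(b)-\sigma(a)|\le|b-a|$ *for all* $a,b$*, that* $\sigma(0)=0$*, and that each* $\mathcal H_\ell$ *satisfies* (4) *and* (5) *with constants* $B_\ell$ *and* $C_\ell$*. Let* $\delta_\ell=2C_\ell\epsilon+M_\ell\epsilon^2$ *be the right side of* (6) *for* $\mathcal H_\ell$*. Then*

$$\big\|\mathbf\Phi(\hat{\mathbf S},\mathbf X_0)-\mathbf\Phi(\mathbf S,\mathbf X_0)\big\|_{\mathsf F}\le\Big(\prod_{\ell=1}^L(B_\ell+\delta_\ell)-\prod_{\ell=1}^LB_\ell\Big)\|\mathbf X_0\|_{\mathsf F}. \tag{7}$$

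*In particular,*

$$\big\|\mathbf\Phi(\hat{\mathbf S},\mathbf X_0)-\mathbf\Phi(\mathbf S,\mathbf X_0)\big\|_{\mathsf F}\le2\sum_{\ell=1}^L\frac{C_\ell}{B_\ell}\prod_{i=1}^LB_i\;\epsilon\,\|\mathbf X_0\|_{\mathsf F}+\mathcal O(\epsilon^2). \tag{8}$$

*Remark 4.* The condition $\sigma(0)=0$ is not listed in [3, Theorem 6], but its proof uses it in passing from (32) to (33). Stating it loses nothing. If $\mathcal I=\mathbb R$, the frequency responses are constant and the left side of (8) is zero for every $\sigma$. If $\mathcal I$ is bounded, (8) can fail without the condition, as Section IV-B shows.

*Remark 5.* The reduction to a dilation depends on Assumption 2. It does not apply to the other perturbation models mentioned in [3, Remark 5], which are not part of the main theorem.

## IV. Examples

The following examples show the limits of the statements. They are not needed for the proofs.

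### A. MIMO GCF Stability

Our constant $M$ depends on the filter coefficients, as does the unspecified remainder in [3, (12)]. No proof can give a remainder that depends only on $\mathbf S$, $B$, and $C$. To see this, let $0<\epsilon\le1/2$ and

$$\mathbf S=\begin{bmatrix}1&-1\\-1&1\end{bmatrix},\qquad \mathbf E=\operatorname{diag}(\epsilon-\epsilon^2,\ \epsilon).$$

Both assumptions hold, the spectra of $\mathbf S$ and $\hat{\mathbf S}$ lie in $\mathcal I=[-4,4]$, and $\det\hat{\mathbf S}=-\epsilon^4\neq0$. Let $g(\lambda)=\lambda^2/(\lambda^2+\eta^2)$, with $\eta>0$ so small that $g\ge3/4$ at both eigenvalues of $\hat{\mathbf S}$. By the Cauchy–Schwarz inequality,

$$\frac{|\lambda+\mu|}{2}|g(\lambda)-g(\mu)|=\frac{\eta^2(\lambda+\mu)^2\,|\lambda-\mu|}{2(\lambda^2+\eta^2)(\eta^2+\mu^2)}\le\frac{|\lambda-\mu|}{2}.$$

Approximating $g'$ uniformly by a polynomial and integrating gives a polynomial $h$ with $|h-g|\le1/8$ and $|h'-g'|\le1/8$ on $\mathcal I$. It satisfies Definition 1 with $B=9/8$ and $C=1$. For a unit vector $\mathbf x$ in the kernel of $\mathbf S$, we have $\|h(\mathbf S)\mathbf x\|_2\le1/8$ and $\|h(\hat{\mathbf S})\mathbf x\|_2\ge5/8$. Thus, however small $\epsilon$ is, some filter with these fixed constants changes its output by at least $1/2$.

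### B. GCNN Stability

Let $\mathbf S=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ and $\mathbf E=\epsilon\mathbf I$. The SISO responses $h_\ell(\lambda)=B_\ell+C_\ell(\lambda^2-1)/2$ satisfy (4) and (5), and

$$h_\ell(\mathbf S)=B_\ell\mathbf I,\qquad h_\ell(\hat{\mathbf S})=(B_\ell+2C_\ell\epsilon+2C_\ell\epsilon^2)\mathbf I.$$

With the ReLU activation and a nonnegative input, (8) is then an equality up to $\mathcal O(\epsilon^2)$. Hence its leading constant is optimal under (4) and (5).

On the same pair of graphs, take $L=2$, $h_1(\lambda)=h_2(\lambda)=\lambda$, $\sigma(a)=a+1$, and $\mathbf X_0=\mathbf 0$. These filters satisfy Definition 1 on $[-2,2]$ with $B=C=2$. The outputs differ by $2\sqrt2\,\epsilon$ in norm, whereas the first-order term of (8) vanishes. Hence $\sigma(0)=0$ cannot be dropped.

## V. Conclusion

We have given a short proof of the GCNN stability bound of Zhang and Zhao. The perturbations it covers are dilations up to second order, so the first-order analysis can be done one frequency at a time. The proof uses the conditions on the filters only at the eigenvalues of the original graph, and it gives an explicit bound for perturbations of every size.

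## VI. Proof of Theorem 2

*Proof:* For any filter of the form (1), row $i$ of $\mathbf V^{\mathsf T}\mathcal H(\mathbf X)$ is row $i$ of $\mathbf V^{\mathsf T}\mathbf X$ times $\mathbf H(\lambda_i)^{\mathsf T}$. Since $\mathbf V$ is orthogonal, summing the squared row norms gives

$$\|\mathcal H\|_{\mathrm{op}}\le\max_i\|\mathbf H(\lambda_i)\|_2. \tag{9}$$

Put $t=2\pi_N$ and $\mathbf\Delta=\mathbf E-\pi_N\mathbf I$. The two assumptions give $|t|\le2\epsilon$ and $\|\mathbf\Delta\|_2=\max_i|\pi_i-\pi_N|\le\epsilon^2$. By (3),

$$\hat{\mathbf S}=(1+t)\mathbf S+\mathbf\Delta\mathbf S+\mathbf S\mathbf\Delta.$$

The matrices $\hat{\mathbf S}$ and $(1+t)\mathbf S$ thus differ by at most $2\rho\epsilon^2$ in norm. Both have norm at most $\rho$, the first by (3). For $k\ge1$, replacing one factor at a time gives

$$\|\hat{\mathbf S}^k-(1+t)^k\mathbf S^k\|_2\le2k\rho^k\epsilon^2.$$

Taylor's theorem gives $|(1+t)^k-1-kt|\le2k(k-1)(1+2\epsilon)^k\epsilon^2$. Together these show that

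$$\hat{\mathbf S}^k-\mathbf S^k=tk\,\mathbf S^k+\mathbf D_k,\qquad\|\mathbf D_k\|_2\le2k^2\rho^k\epsilon^2.$$

Substituting into (1), we get

$$\hat{\mathcal H}(\mathbf X)-\mathcal H(\mathbf X)=t\sum_{k=1}^K\mathbf S^k\mathbf X\,(k\mathbf H_k)+\sum_{k=1}^K\mathbf D_k\mathbf X\mathbf H_k.$$

The first sum is a filter on $\mathbf S$ with frequency response $\lambda\mathbf H'(\lambda)$, so by (9) and (5) its Frobenius norm is at most $C\|\mathbf X\|_{\mathsf F}$. The second has norm at most $\sum_k\|\mathbf D_k\|_2\|\mathbf X\|_{\mathsf F}\|\mathbf H_k\|_2\le M\epsilon^2\|\mathbf X\|_{\mathsf F}$. Since $|t|\le2\epsilon$, (6) follows. ∎

## VII. Proof of Theorem 3

*Proof:* By (9), (4), and Theorem 2, we have $\|\mathcal H_\ell\|_{\mathrm{op}}\le B_\ell$ and $\|\hat{\mathcal H}_\ell-\mathcal H_\ell\|_{\mathrm{op}}\le\delta_\ell$. Put

$$b_\ell=\|\mathbf X_0\|_{\mathsf F}\prod_{i=1}^{\ell}B_i,\qquad p_\ell=\|\mathbf X_0\|_{\mathsf F}\prod_{i=1}^{\ell}(B_i+\delta_i).$$

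Since $|\sigma(a)|\le|a|$, we have $\|\mathbf X_\ell\|_{\mathsf F}\le b_\ell$. We claim that $\|\hat{\mathbf X}_\ell-\mathbf X_\ell\|_{\mathsf F}\le p_\ell-b_\ell$. Both sides vanish for $\ell=0$. If the claim holds for $\ell-1$, the Lipschitz property of $\sigma$ gives

$$\begin{aligned}\|\hat{\mathbf X}_\ell-\mathbf X_\ell\|_{\mathsf F}&\le\|\hat{\mathcal H}_\ell(\hat{\mathbf X}_{\ell-1}-\mathbf X_{\ell-1})\|_{\mathsf F}+\|(\hat{\mathcal H}_\ell-\mathcal H_\ell)(\mathbf X_{\ell-1})\|_{\mathsf F}\\&\le(B_\ell+\delta_\ell)(p_{\ell-1}-b_{\ell-1})+\delta_\ell b_{\ell-1}\\&=p_\ell-b_\ell.\end{aligned}$$

The case $\ell=L$ is (7). When the product in (7) is expanded, the terms with exactly one factor $\delta_\ell=2C_\ell\epsilon+\mathcal O(\epsilon^2)$ give the leading term of (8), and the terms with two or more such factors are $\mathcal O(\epsilon^2)$. ∎
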